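# Entropy at Depth: The Exact Gap for Random Neural Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

How close does depth bring the representations of a random neural network to maximum entropy? For batch-normalized networks of width $d$ and batch size $n$, Joudaki, Daneshmand and Bach bounded the normalized entropy gap by $O(\sqrt{n^3\log d/d})$, assuming that the representations contract in total variation. We show that this assumption is incompatible with finite entropy. For sigmoidal activations such as tanh, we replace it by explicit conditions on the input and determine the gap. It has order $n/d$ once the width is a large multiple of the batch size, at all depths from logarithmic to exponential in the width. Its limiting constant is a difference of two free entropies. To leading order, deep representations have the largest entropy that their singular values permit.

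## 1 Introduction

Depth shapes the representations of a neural network before any training takes place. With batch normalization, successive random layers push the samples of a batch apart [3, 4]. Joudaki, Daneshmand and Bach [1] proposed to read this effect as entropy maximization. For odd activations, their main theorem states that

$$\text{Entropy}_{\max}-\text{Entropy}_{\text{depth}}\lesssim\Big(\alpha^{\text{depth}}+\frac{\text{batch-size}^3\log(\text{width})}{(1-\alpha)\,\text{width}}\Big)^{1/2},$$

provided the chain of representations is $\alpha$-contracting in total variation. The bound is conditional and one-sided, and it needs a width cubic in the batch size.

Later work has not determined this entropy. The Gram matrix estimates of [2] are sharper, but they assume geometric ergodicity. The unconditional log-determinant bounds of [5] concern linear activations with orthogonal weights, and the convergence rates of [6] concern infinite width. The entropic bounds of [7] treat fixed depth and a fixed set of inputs, without batch normalization. The entropy in [8] is a different quantity, with fixed weights and one random input.

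We determine the entropy gap, including its leading constant.

**Theorem 1 (Informal).** *Consider a batch-normalized perceptron with Gaussian weights and a sigmoidal activation $F$. Suppose the input is non-degenerate (Assumption 1) and the width is at least a large multiple of the batch size. At all depths between logarithmic and exponential in the width,*

$$\text{Entropy}_{\max}-\text{Entropy}_{\text{depth}}=\big(c_F(\gamma)+o(1)\big)\,\frac{\text{batch-size}}{\text{width}}$$

*as the batch size grows and batch-size/width tends to $\gamma\ge0$. The constant $c_F(\gamma)>0$ is explicit. In particular, for a standard normal $g$,*

$$c_F(0)=\frac{v-\log(1+v)}4,\qquad v=\frac1{1-\kappa^2},\qquad \kappa=\frac{(\mathbb E\,gF(g))^2}{\mathbb E\,F(g)^2}.$$

For tanh, $c_F(0)\approx1.33$. Compared with [1], the theorem needs no mixing hypothesis and lowers the width from cubic to linear in the batch size. It also replaces the error term by an asymptotic equality. It does not cover every odd activation, input or depth. ReLU has to be excluded, since its entropy is $-\infty$ (Proposition 2).

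The proof compares the network with a noisy linear network. This comparison is known for spectra of random features [9, 10, 11] and for Bayes-optimal learning [12]. A related universality was predicted for matrix denoising in [13]. A spectrum only bounds an entropy from above, so we need the comparison for the law of the whole representation matrix. We obtain it from Lindeberg's replacement method and the second-moment formula for spiked Wishart models [14]. The resulting entropy is evaluated by the free entropy computation of [16, 17].

## 2 Representations without contraction

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The matrices $G,Z\in\mathbb R^{d\times n}$ and $W\in\mathbb R^{d\times d}$ have independent standard normal entries and are drawn afresh at each use.

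The differential entropy is $\mathcal H$, with value $-\infty$ for a law without density. We put $\overline{\mathcal H}=\mathcal H/(nd)$. The relative entropy of $H$ with respect to $G$ is $D(H)$. The Wasserstein distance $\mathcal W(H,H')$ is the infimum of $\mathbb E\|H-H'\|_F$ over couplings.

In the proofs, constants denoted by $K$ or hidden in $\lesssim$ depend only on the activation and on the parameter $B$ below. They do not depend on the small parameter $\delta$, which we decrease finitely many times.

We use two standard estimates [18, Chapters 4 and 7].

- **(C1)** Let $a_1,\dots,a_k\in\mathbb R^n$ be independent, with all unit marginals of sub-Gaussian norm at most $\sqrt\Lambda$. If $n+t\le k$, then with probability at least $1-2e^{-t}$,
$$\Big\|\frac1k\sum_i(a_ia_i^\top-\mathbb Ea_ia_i^\top)\Big\|\lesssim\Lambda\sqrt{(n+t)/k}.$$
- **(C2)** If $n\le d/16$, then $\|Z^\top Z/d-I\|\le5\sqrt{n/d}$ with probability at least $1-2e^{-n/2}$.

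### 2.2 The chain of hidden representations

Let $N(h)=\sqrt n\,h/|h|$ be the normalization that [1] uses with odd activations. For an input $X$ with $n$ columns, set $A_0=X$ and

$$H_\ell=W_\ell A_\ell,\qquad A_{\ell+1}=\phi(H_\ell)/\sqrt d,\qquad C_\ell=A_\ell^\top A_\ell.$$

The $W_\ell$ are independent standard Gaussian matrices with $d$ rows. The map $\phi=\beta_n^{-1/2}F\circ N$ acts on rows, with $F$ applied entrywise. Given the past, the rows of $H_\ell$ are i.i.d. $\mathcal N(0,C_\ell)$.

Constant factors in $X$, $F$ and $\phi$ only rescale the $H_\ell$, and our entropy gap is scale invariant. We may therefore take $\operatorname{tr}C_0=n$, $\mathbb EF(g)^2=1$ and $\beta_n=\mathbb EF(u_1)^2$. Here and below, $u$ is uniform on the sphere of radius $\sqrt n$. The mean-field map is

$$\Phi(C)=\mathbb E\,\phi(h)\phi(h)^\top,\qquad h\sim\mathcal N(0,C).$$

It is invariant under rescaling $C$. For odd $F$, sign symmetry gives $\Phi(I)=I$.

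**Definition 1.** An activation is *sigmoidal* if it is odd, bounded and $C^2$, the function $xF''(x)$ is bounded, and for some $c_1>0$,
$$c_1e^{-x^2/c_1}\le F'(x)\le F(x)/x\qquad(x>0).$$

Examples are tanh, arctan and erf. For a sigmoidal activation, both $F(x)$ and $xF'(x)$ are odd, bounded and Lipschitz. Moreover $0<\kappa<1$ and $\operatorname{tr}C_\ell\lesssim n$.

### 2.3 Contraction excludes finite entropy

**Proposition 2.** *Let $n\ge2$ and $\ell\ge1$. With or without mean reduction in $N$, and with the convention $N(0)=0$, we have $\mathcal H(H_\ell)=-\infty$ in each of the following cases:*

*(a) the transition kernel is $\alpha$-contracting in total variation for some $\alpha<1$;*

*(b) the activation is ReLU.*

*Proof.* (a) The matrices whose first two columns agree form an absorbing Lebesgue-null set. Comparison with a chain started in this set shows that $H_\ell$ lies in it with probability at least $1-\alpha^\ell$.

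(b) Given $C_{\ell-1}$, the rows of $N(H_{\ell-1})$ are independent and symmetric. Hence the first column of $A_\ell$, and of $H_\ell$, vanishes with probability at least $2^{-d}$. ∎

Thus contraction cannot be used to establish a finite entropy bound. We use a condition that can be checked on the data.

**Assumption 1 (Non-degenerate input).** The columns $X_1,\dots,X_n$ are linearly independent, and for $i\ne j$,
$$|X_i|^2\le B|X_j|^2,\qquad |\langle X_i,X_j\rangle|\le(1-1/B)|X_i||X_j|,\qquad \|X\|^2\le\delta\|X\|_F^2.$$

The samples have comparable norms, no two are almost parallel, and the stable rank is at least the constant $1/\delta$. In particular $n\ge1/\delta$. The Gram matrix may have eigenvalues of order $n$, and its smallest eigenvalue $\lambda_0=\lambda_{\min}(C_0)$ may be extremely small.

## 3 Variational formulation

### 3.1 Stationary spectrum

Let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$. Suppose $n/d\to\gamma>0$, and the matrices $\Sigma\succeq0$ are independent of $Z$ with limiting spectral law $\mu$. Then the spectral law of $\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/d$ converges in probability to the free multiplicative convolution $\mathrm{MP}_\gamma\boxtimes\mu$ [19].

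We need the fixed point of the layer recursion of Fan and Wang [10]. Write $1-\kappa+\kappa\mu$ for the image of $\mu$ under $\lambda\mapsto1-\kappa+\kappa\lambda$.

**Proposition 3 (Stationary spectrum).** *If $0<\gamma\le(1-\kappa)^2/100$, there is a unique compactly supported law $\mu_\gamma$ on $[0,\infty)$ such that*
$$\mu_\gamma=\mathrm{MP}_\gamma\boxtimes(1-\kappa+\kappa\mu_\gamma).$$
*It has mean $1$ and variance $\gamma v$, and the iteration started from the point mass at $1$ converges to it.*

The proof is in the appendix.

### 3.2 Entropy gap

Among matrices whose entries have average second moment one, $G$ has the largest normalized entropy, $\overline{\mathcal H}_{\max}=\frac12(1+\log2\pi)$.

**Definition 2.** With $\sigma^2=\mathbb E\|H\|_F^2/(nd)$, put $\operatorname{gap}(H)=\overline{\mathcal H}_{\max}-\overline{\mathcal H}(H/\sigma)$.

Direct calculation gives
$$\frac{D(H)}{nd}=\operatorname{gap}(H)+\frac{\sigma^2-1-\log\sigma^2}2.\tag{1}$$

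The limiting gap is expressed through the rectangular free entropy
$$\chi_\gamma(\mu)=\frac{1-\gamma}2\int\log\lambda\,d\mu(\lambda)+\frac\gamma2\iint\log|\lambda-\lambda'|\,d\mu(\lambda)\,d\mu(\lambda').$$

### 3.3 Exact entropy at depth

**Theorem 4 (Restated Theorem 1).** *Let $F$ be sigmoidal and $B\ge2$. There are $\delta,c,\rho\in(0,1)$ and $K<\infty$, depending only on $F$ and $B$, with the following property. Suppose Assumption 1 holds and*
$$n\le\delta d,\qquad \ell+\log(1/\lambda_0)\le e^{cd}.\tag{2}$$

*(i) If $\ell\ge K\log n$, then*
$$\operatorname{gap}(H_\ell)\le K\Big(\rho^{\,\ell-K\log n}+\frac nd\Big).$$

*Call a sequence of such networks and inputs **deep** if $n\to\infty$, $n/d\to\gamma\in[0,\delta]$ and $\ell\ge K\log d$.*

*(ii) Along every deep sequence,*
$$\operatorname{gap}(H_\ell)\to\chi_\gamma(\mathrm{MP}_\gamma)-\chi_\gamma(\mathrm{MP}_\gamma\boxtimes\mu_\gamma)\quad\text{if }\gamma>0,$$
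$$\frac dn\operatorname{gap}(H_\ell)\to\frac{v-\log(1+v)}4\quad\text{if }\gamma=0.$$
*Both limits are finite and strictly positive.*

*(iii) Along every deep sequence,*
$$\overline{\mathcal H}(H_\ell)=\max_M\overline{\mathcal H}(M)-o(n/d),$$
*where $M$ ranges over random $d\times n$ matrices whose singular values have the same joint law as those of $H_\ell$.*

By passing to subsequences, (ii) gives $\operatorname{gap}(H_\ell)\asymp n/d$ uniformly under (2), for large $n$ and $\ell\ge K\log d$. The width dependence in (i) is therefore optimal. Part (iii) is the variational principle: to leading order, the spectrum accounts for the whole gap.

The theorem also shows that entropy is not monotone in depth. An orthonormal input has $\operatorname{gap}(H_0)=0$, yet its deep layers have the same positive leading-order gap as every other admissible input.

## 4 Linearization with depth

Define the noisy linear layer
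$$TH=\frac1{\sqrt d}\,W\big(\sqrt\kappa\,H+\sqrt{1-\kappa}\,Z\big).$$
Using the same $W$ and $Z$ for two inputs, and $\mathbb E\|WM\|_F^2=d\|M\|_F^2$, we get
$$\mathcal W(TH,TH')\le\sqrt\kappa\,\mathcal W(H,H').\tag{3}$$
This contraction takes the place of the one assumed in [1].

**Theorem 5.** *Along every deep sequence, and for any integers $m\to\infty$ with $m\le\log n$,*
$$\mathcal W(H_\ell,T^mG)=o(n).$$

Both matrices have Frobenius norm of order $\sqrt{nd}$. The accuracy $o(n)$ is enough to identify their entropies up to $o(n^2)$.

## 5 Batch normalization stabilizes Gram matrices

The next lemma shows that deep Gram matrices stay near the identity, where the mean-field map is almost linear. Put $\Delta_\ell=C_\ell-I$.

**Lemma 6 (Stability).** *Assume Assumption 1 and (2), with $\delta$ small and $c$ a small multiple of $\delta$. There are decreasing events $\mathcal E_\ell$, determined by $C_0,\dots,C_\ell$, a constant $\rho<1$, and depths $\ell_0\lesssim\log n$ and $\ell_1\lesssim\log d$ such that the following hold for $\ell\ge\ell_0$.*

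*(a) $\mathbb P(\mathcal E_\ell^c)\lesssim e^{-9cd}$, and on $\mathcal E_\ell$ we have $\|\Delta_\ell\|+\|\Phi(C_\ell)-I\|\lesssim\sqrt\delta$.*

*(b) $\big\|\mathbf 1_{\mathcal E_\ell}\|\Delta_\ell\|_F\big\|_4\lesssim\sqrt n\,\rho^{\ell-\ell_0}+n/\sqrt d$. The second term dominates for $\ell\ge\ell_1$.*

*(c) As $n\to\infty$, uniformly over $\ell\ge\ell_1$,*
$$\mathbb E\,\mathbf 1_{\mathcal E_\ell}\big(\|\operatorname{diag}\Delta_\ell\|_F+\|\Phi(C_\ell)-I-\kappa\Delta_\ell\|_F\big)=o(n/\sqrt d).$$

High-probability statements do not suffice for entropy: in Proposition 2(b), an event of probability $2^{-d}$ makes it $-\infty$. The next lemma controls such events.

**Lemma 7 (Rare events).** *If $d\ge n+2$ and $\lambda_0>0$, then for every $\ell$,*
$$\|\log\lambda_{\min}(C_\ell)\|_2\lesssim1+\log(1/\lambda_0)+\ell nd.$$

Both lemmas are proved in the appendix.

## 6 Proofs

### 6.1 Proof of Theorem 5 (linearization)

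As in [1], we combine a one-layer approximation with a contraction. The approximation says that, after multiplication by Gaussian weights, only the covariance of the rows matters.

**Lemma 8 (Replacing rows).** *Let $a,b\in\mathbb R^n$ be images of $u$ under odd $L$-Lipschitz maps, with the same covariance $\Sigma\succeq I/2$. Let $A_a$ and $A_b$ have $d$ i.i.d. rows distributed as $a/\sqrt d$ and $b/\sqrt d$. If $n/d$ is below a constant depending on $L$, then*
$$\mathcal W(WA_a,WA_b)\le\varepsilon_nn,$$
*where $\varepsilon_n\to0$ depends only on $n$ and $L$.*

Fix $\ell_1\le j<\ell$ and condition on the past up to $C_j$, within $\mathcal E_j$. Put $\Sigma=\Phi(C_j)$ and $\Sigma'=I+\kappa\Delta_j$. By Lemma 6(a), the spectra of $C_j,\Sigma,\Sigma'$ lie in $[1/2,3/2]$.

The matrix $H_{j+1}$ has the law of $WA_a$ with $a=\phi(C_j^{1/2}u)$. The matrix $TH_j$ has the same form, with $\mathcal N(0,\Sigma')$ in place of the law of $a$. We pass between them in three steps.

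1. The vector $a$ is an odd $O(1)$-Lipschitz image of $u$. By Lemma 8, replacing it with $\Sigma^{1/2}u$ costs $o(n)$ in $\mathcal W$.

2. Multiply the rows $\Sigma^{1/2}u_k$ by independent $s_k>0$ with $ns_k^2\sim\chi^2_n$. They become $\mathcal N(0,\Sigma)$. Since $\mathbb Es_k^2=1$ and $\operatorname{Var}s_k^2=2/n$, the Gram matrices $M,M'$ before and after satisfy $\mathbb E\|M-M'\|_F^2\lesssim n/d$. By (C1), $M'\succeq I/4$ outside an event of probability $e^{-\Omega(d)}$, and then $\|M^{1/2}-M'^{1/2}\|_F\le2\|M-M'\|_F$. Coupling the outputs as $ZM^{1/2}$ and $ZM'^{1/2}$ costs $O(\sqrt n)$.

3. Couple Gaussian rows of covariances $\Sigma$ and $\Sigma'$ through the square roots. This costs $O(\sqrt d\,\|\Sigma-\Sigma'\|_F)$, whose expectation on $\mathcal E_j$ is $o(n)$ by Lemma 6(c).

Since $\operatorname{tr}C_j$ and $\operatorname{tr}C_{j+1}$ are $O(n)$, the event $\mathcal E_j^c$ contributes $O(\sqrt{nd}\,e^{-9cd})$. Hence $\mathcal W(H_{j+1},TH_j)=o(n)$ uniformly in $j$.

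Take $K$ in Theorem 4 large enough that $\ell-m\ge\ell_1$. Lemma 6(a,b) gives
$$\mathcal W(H_{\ell-m},G)\le\sqrt d\,\mathbb E\|\Delta_{\ell-m}\|_F\lesssim n.$$
Iterating (3) yields
$$\mathcal W(H_\ell,T^mG)\lesssim\frac{o(n)}{1-\sqrt\kappa}+\kappa^{m/2}n=o(n).\qquad∎$$

### 6.2 Proof of Lemma 8

Constants in this proof depend only on $L$. The vectors $a,b$ are centered and have norm $O(\sqrt n)$. As Lipschitz images of $u$, they have sub-Gaussian and Poincaré constants $O(1)$.

**One row.** Fix a $1$-Lipschitz function $f$ on $\mathbb R^{d\times n}$ and replace the rows one at a time. By Kantorovich duality, it suffices to show that each replacement changes $\mathbb Ef$ by $o(n/d)$.

Let $M$ be the Gram matrix of the other $d-1$ rows. By (C1), $I/4\preceq M\preceq KI$ outside an event of probability $e^{-\Omega(d)}$. That event contributes $O(\sqrt n\,e^{-\Omega(d)})$, because one row changes the output by $O(\sqrt n)$ in expectation.

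Condition on such an $M$. Let $P$ be the law of $d$ independent $\mathcal N(0,M)$ rows. Let $p_a$ be the density, with respect to $P$, of $d$ independent $\mathcal N(0,M+aa^\top/d)$ rows. The Gaussian Poincaré inequality gives $\operatorname{Var}_Pf\lesssim1$. By Cauchy–Schwarz, the change in $\mathbb Ef$ is $O(\eta)$, where
$$\eta=\|\mathbb E_ap_a-\mathbb E_bp_b\|_{L^2(P)}.$$

Put $\tilde a=M^{-1/2}a$ and $\tilde b=M^{-1/2}b$. Their squared norms are at most $d/2$ when $n/d$ is small. Gaussian integration, as in [14], gives
$$\int p_ap_b\,dP=\big(1-\langle\tilde a,\tilde b\rangle^2/d^2\big)^{-d/2}.$$
Write $(1-z)^{-d/2}=\sum_jw_jz^j$, so that $0\le w_j\le(e(d+j)/j)^j$ for $j\ge1$. Then
$$\eta^2=\sum_{j\ge2}\frac{w_j}{d^{2j}}\big\|\mathbb E\tilde a^{\otimes2j}-\mathbb E\tilde b^{\otimes2j}\big\|_F^2.\tag{4}$$
The term $j=1$ vanishes because the covariances agree.

**A summable bound.** For an independent copy $\tilde a'$, sub-Gaussianity and boundedness give
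$$\|\mathbb E\tilde a^{\otimes2j}\|_F^2=\mathbb E\langle\tilde a,\tilde a'\rangle^{2j}\le(Kn\min(j,n))^j.$$
The same holds for $\tilde b$. Since $(d+j)\min(j,n)/j\le2d$, the $j$th term of (4) is at most $(Kn/d)^j$.

**A gain for fixed $j$.** We need a moment version of the central limit theorem for inner products (compare [15]). It follows by the familiar device of iterating the Poincaré inequality. Define the tensor-valued Appell polynomials $P_r$ by
$$\frac{e^{\langle t,z\rangle}}{\mathbb Ee^{\langle t,\tilde a\rangle}}=\sum_{r\ge0}\frac{\langle t^{\otimes r},P_r(z)\rangle}{r!}.$$
We have $\mathbb EP_r(\tilde a)=0$ for $r\ge1$. For a symmetric tensor $Q$, we also have $\partial_i\langle Q,P_r\rangle=r\langle Q(e_i,\cdot),P_{r-1}\rangle$. Applying the Poincaré inequality $r$ times gives
$$\mathbb E\langle Q,P_r(\tilde a)\rangle^2\le K^r(r!)^2\|Q\|_F^2.$$

Differentiating $\log\mathbb Ee^{\langle t,\tilde a\rangle}$ shows that the cumulant tensors satisfy
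$$\operatorname{cum}_{r+1}(e_i,\cdot)=\mathbb E[\tilde a_iP_r(\tilde a)].$$
By Cauchy–Schwarz, each such slice has norm $O_r(1)$. Thus $\|\operatorname{cum}_r\|_F=O_r(\sqrt n)$ for $r\ge2$, and likewise for $\tilde b$.

Expand both moments in (4) as sums over partitions of $2j$ indices. Partitions with a singleton contribute zero, and pair partitions cancel. Every other partition has at most $j-1$ blocks. Hence the $j$th term of (4) is $O_j(n^{-1}(n/d)^j)$.

When $Kn/d\le1/2$, the two bounds give
$$\eta^2\lesssim\Big(\frac nd\Big)^2\sum_{j\ge2}\min\big(K_j/n,\;2^{-j}\big)$$
for constants $K_j$. The sum tends to zero by dominated convergence. ∎

### 6.3 Proof of Theorem 4

For a deterministic covariance $C$, put
$$\mathcal D(C)=D(ZC^{1/2})=\tfrac d2(\operatorname{tr}C-n-\log\det C).$$
If $\|C-I\|\le1/2$, then $\mathcal D(C)\le d\|C-I\|_F^2$. Along the chain, $\mathcal D(C_\ell)\lesssim nd(1+|\log\lambda_{\min}(C_\ell)|)$. Lemmas 6(a) and 7, together with (2), give
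$$\mathbb E\,\mathbf 1_{\mathcal E_\ell^c}\mathcal D(C_\ell)\lesssim(nd)^2e^{cd}e^{-9cd/2}\lesssim e^{-cd}.\tag{5}$$

**Proof of (i).** By (1) and convexity of relative entropy, $\operatorname{gap}(H_\ell)\le\mathbb E\mathcal D(C_\ell)/(nd)$. Now apply (5) and Lemma 6(b). ∎

For the remaining parts we study mixtures $H=ZC^{1/2}$, with $C$ independent of $Z$. Write $S=H^\top H/d$. We use two elementary facts.

First, the relative entropy of a two-component mixture lies within $\log2$ below the weighted average of the relative entropies of its components. If $H'$ is obtained by replacing $C$ with $I$ outside an event $\mathcal E$, where $(C,\mathcal E)$ is independent of $Z$, it follows that
$$|D(H)-D(H')|\le\log2+\mathbb E\,\mathbf 1_{\mathcal E^c}\mathcal D(C).\tag{6}$$

Second, the density of $H$ with respect to $G$ is
$$p(S)=\mathbb E_C\Big[(\det C)^{-d/2}\exp\big(-\tfrac d2\operatorname{tr}((C^{-1}-I)S)\big)\Big].$$
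If $\|C-I\|\le1/2$ and $\|C-I\|_F\le bn/\sqrt d$ almost surely, then
$$|\log p(S)-\log p(S')|\le bn\sqrt d\,\|S-S'\|_F.\tag{7}$$

**Lemma 9 (Continuity of entropy).** *Let $H,\tilde H$ be mixtures whose covariances both satisfy $\|C-I\|\le1/2$ and $\big\|\|C-I\|_F\big\|_4\lesssim n/\sqrt d$. If some coupling has $\|H-\tilde H\|_F/n\to0$ in probability, then $D(H)-D(\tilde H)=o(n^2)$.*

*Proof.* The identity
$$\mathbb E\|S-I\|_F^2=\mathbb E\|C-I\|_F^2+\mathbb E[(\operatorname{tr}C)^2+\operatorname{tr}C^2]/d$$
shows that $S-I$ and $\tilde S-I$ have Frobenius norm $O(n/\sqrt d)$ in $L^2$. By (C2), $\|H\|+\|\tilde H\|\lesssim\sqrt d$ with probability tending to one. So $\|S-\tilde S\|_F=o(n/\sqrt d)$ in probability, and by uniform integrability also in $L^1$.

Fix $b\ge1$. Obtain $\tilde H_b$ by replacing $\tilde C$ with $I$ when $\|\tilde C-I\|_F>bn/\sqrt d$. This event has probability $O(b^{-4})$. By (6) and Cauchy–Schwarz,
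$$|D(\tilde H)-D(\tilde H_b)|\lesssim1+n^2/b^2,\qquad \mathbb E\|\tilde S-\tilde S_b\|_F\lesssim n/(b^2\sqrt d).$$
Let $p_b$ be the density of $\tilde H_b$ with respect to $G$. Gibbs' inequality and (7) give
$$D(H)\ge\mathbb E\log p_b(S)\ge D(\tilde H_b)-o(n^2)-Kn^2/b.$$
Let $n\to\infty$ and then $b\to\infty$. Exchanging $H$ and $\tilde H$ gives the reverse inequality. ∎

Put $\gamma_n=n/d$. Call the eigenvalues of $(S-I)/\sqrt{\gamma_n}$ the *rescaled spectrum*. For $G$, its empirical law converges to a law $\nu^0$ of variance one. This is the rescaled $\mathrm{MP}_\gamma$ if $\gamma>0$, and the semicircle law if $\gamma=0$ [20]. Define
$$J_\gamma(\nu)=\int U_\gamma\,d\nu-\frac12\iint\log|x-y|\,d\nu(x)\,d\nu(y),$$
$$U_\gamma(x)=\frac{\sqrt\gamma\,x-(1-\gamma)\log(1+\sqrt\gamma\,x)}{2\gamma},\qquad U_0(x)=\frac{x^2}4.$$
Fix $r=1+20/(1-\kappa)$, and take $\delta$ small enough that $r\sqrt\delta\le1/2$.

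**Lemma 10 (Invariant mixtures).** *Suppose the law of $C$ is invariant under orthogonal conjugation and $\|C-I\|\le r\sqrt{\gamma_n}$. Suppose the rescaled spectrum of $H$ lies in $[-r,r]$ with probability tending to one, and its empirical law converges in probability to a law $\nu$ with compact support in $(-r,r)$. Then*
$$D(H)/n^2\to J_\gamma(\nu)-J_\gamma(\nu^0).$$
*The limit is finite, and it is positive unless $\nu=\nu^0$.*

*Proof.* Let $W_2$ be the quadratic Wasserstein distance on $\mathbb R$. Let $\Gamma_\epsilon(\nu)$ be the set of $x\in[-r,r]^n$ whose empirical law is within $\epsilon$ of $\nu$ in $W_2$.

By invariance, $p$ depends only on the rescaled spectrum $x$. By (7), $\log p$ is $O(n^2)$-Lipschitz in the $W_2$ distance between empirical laws. The $L^2$ bound in the proof of Lemma 9 shows that the empirical law for $H$ converges to $\nu$ in expected $W_2$ distance. Since $D(H)=\mathbb E\log p$, we obtain
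$$\log p(x)=D(H)+n^2\big(O(\epsilon)+o(1)\big)\qquad\text{uniformly on }\Gamma_\epsilon(\nu).$$
This set has probability tending to one under $H$. Integrating against the law $P_0$ of the rescaled spectrum of $G$ gives
$$D(H)=-\log P_0(\Gamma_\epsilon(\nu))+n^2\big(O(\epsilon)+o(1)\big).\tag{8}$$

The Wishart eigenvalue density is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(d-n-1)/2}e^{-d\lambda_i/2}.$$
Hence, uniformly on $[-r,r]^n$, the density of $P_0$ is proportional to
$$\prod_{i<j}|x_i-x_j|\,\exp\Big(-n\sum_iU_\gamma(x_i)+o(n^2)\Big).$$

We use the classical free entropy formula [16, 17]: as $n\to\infty$ and then $\epsilon\to0$,
$$\frac1{n^2}\log\int_{\Gamma_\epsilon(\nu)}\prod_{i<j}|x_i-x_j|\,dx\to\frac12\iint\log|x-y|\,d\nu\,d\nu,$$
for both the upper and the lower limit in $n$. Because $P_0(\Gamma_\epsilon(\nu^0))\to1$, we may divide by this probability in (8), which cancels the normalizing constant. This proves the limit. It is finite because $D(H)\le\mathbb E\mathcal D(C)\lesssim n^2$.

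Since $P_0\le1$, the same calculation shows that $\nu^0$ minimizes $J_\gamma$ among laws with compact support in $(-r,r)$. Logarithmic energy is strictly convex where it is finite, so the minimizer is unique. ∎

**Proof of (ii).** The matrix $T^mG$ is a mixture with covariance $\hat C_m$, where $\hat C_0=I$ and
$$\hat C_{j+1}=\Sigma_j^{1/2}\frac{Z_j^\top Z_j}d\Sigma_j^{1/2},\qquad \Sigma_j=(1-\kappa)I+\kappa\hat C_j.$$
These covariances are invariant under orthogonal conjugation.

Put $t=10\sqrt{\gamma_n}/(1-\kappa)$. On the event in (C2), $\|\hat C_j-I\|\le t$ implies
$$\|\hat C_{j+1}-I\|\le\kappa t+10\sqrt{\gamma_n}=t.$$
So, with probability at least $1-2(m+1)e^{-n/2}$, we have $\|\hat C_m-I\|\le t$ and the rescaled spectrum of $T^mG$ lies in $[1-r,r-1]$.

We identify this spectrum by letting $n\to\infty$ and then $m\to\infty$.

- If $\gamma>0$, then [19] and Proposition 3 give the limit $\nu$ obtained by rescaling $\mathrm{MP}_\gamma\boxtimes\mu_\gamma$.
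- If $\gamma=0$, then in spectral norm
$$\frac{\hat C_{j+1}-I}{\sqrt{\gamma_n}}=\kappa\frac{\hat C_j-I}{\sqrt{\gamma_n}}+\frac{Z_j^\top Z_j/d-I}{\sqrt{\gamma_n}}+O(\sqrt{\gamma_n}).$$
The same expansion, with $1$ in place of $\kappa$, passes from $\hat C_m$ to $S$. The Wishart terms have standard semicircle limits [20]. They are independent, orthogonally invariant and bounded in norm with high probability, hence asymptotically free [21]. The limit $\nu$ is semicircular with variance $1+\sum_{j\ge0}\kappa^{2j}$.

In both cases $\nu$ has variance $1+v$, so $\nu\ne\nu^0$. Choose $m\to\infty$, with $m\le\log n$, slowly enough that the rescaled spectrum of $T^mG$ converges to $\nu$.

Obtain $\tilde H$ from $T^mG$ by replacing $\hat C_m$ with $I$ when $\|\hat C_m-I\|>t$. Obtain $H'$ from $H_\ell$ by replacing $C_\ell$ with $I$ outside $\mathcal E_\ell$. Both changes have vanishing probability. By Theorem 5 and Lemma 6, Lemma 9 applies to $H'$ and $\tilde H$. Equations (5) and (6), followed by Lemmas 9 and 10, give
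$$D(H_\ell)=D(\tilde H)+o(n^2)=n^2\big(J_\gamma(\nu)-J_\gamma(\nu^0)+o(1)\big).$$

By Lemma 6(a,c), $\sigma^2-1=\mathbb E\operatorname{tr}\Delta_\ell/n=o(\sqrt{n/d})$. The last term of (1) is therefore $o(n/d)$, and
$$\frac dn\operatorname{gap}(H_\ell)\to J_\gamma(\nu)-J_\gamma(\nu^0)>0.$$

For $\gamma>0$, substitute $\lambda=1+\sqrt\gamma\,x$. Both laws of $\lambda$ have mean one, so the linear terms cancel and the formula with $\chi_\gamma$ follows. For $\gamma=0$, the law $\nu$ is the dilation of $\nu^0$ by $\sqrt{1+v}$, so the difference is $v/4-\frac14\log(1+v)$. ∎

**Proof of (iii).** Let $O',O$ be independent Haar orthogonal matrices of sizes $d$ and $n$. The law of $H_\ell$ is left invariant. Thus, for every competitor $M$, the matrix $O'MO$ has the law of $H_\ell O$. By concavity of entropy, $H_\ell O$ attains the maximum.

Now $\tilde HO$ has the law of $\tilde H$, and conjugating $C_\ell$ changes none of the norms used in (5), (6) and Lemma 9. Hence $D(H_\ell O)=D(\tilde H)+o(n^2)=D(H_\ell)+o(n^2)$. The matrices $H_\ell O$ and $H_\ell$ have the same Frobenius norm, so their entropies differ by $o(n^2)$. ∎

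## 7 Discussion

Depth drives the entropy to a level that, to leading order, is independent of the admissible input and lies strictly below the maximum. The activation enters only through $\kappa$, the fraction of its variance explained by a linear function. When the width is much larger than the batch size, the leading constant increases with $\kappa$ and diverges as $\kappa\to1$. Nearly linear activations therefore need more width to reach the same entropy.

Several questions remain open. We do not know whether the limit $e^{cd}$ on the depth, or the stable rank condition on the input, can be removed. Either would require control of the chain from states where a few directions dominate the normalization. The exact formula is proved only for small $\gamma$, where the series (4) is controlled, and only as the batch size grows. For ReLU, a variational principle would have to concern a smoothed or conditioned entropy.

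## Appendix

**Stationary spectrum (proof of Proposition 3).** For diagonal $\Sigma,\Sigma'\succeq0$, the expected nuclear norm of $Z(\Sigma-\Sigma')Z^\top/d$ is at most $\sum_i|\Sigma_{ii}-\Sigma'_{ii}|$. By Lidskii's inequality and passage to the limit, $\mu\mapsto\mathrm{MP}_\gamma\boxtimes\mu$ does not increase the $1$-Wasserstein distance. The map in the proposition is therefore a $\kappa$-contraction.

With $t=10\sqrt\gamma/(1-\kappa)\le1$, the map preserves the laws on $[1-t,1+t]$, because $\mathrm{MP}_\gamma$ is supported on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Banach's fixed point theorem gives existence and convergence, and the contraction gives uniqueness.

For laws of mean one, convolution with $\mathrm{MP}_\gamma$ preserves the mean and adds $\gamma$ to the variance. The fixed point thus has variance $\gamma/(1-\kappa^2)$. ∎

## A Concentration analysis: proof of Lemma 6

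### A.1 Removing the normalization

Let $C\succ0$ have trace $n$ and $\Lambda=\|C\|\le n/100$. For $h\sim\mathcal N(0,C)$, put
$$s=|h|/\sqrt n,\qquad x=h/s,\qquad y=(x_iF'(x_i))_{i\le n},\qquad \Psi(C)=\mathbb EF(h)F(h)^\top.$$

We have $s^2=\sum_jp_jg_j^2$ for independent standard normals $g_j$, with $\sum_jp_j=1$ and $p_j\le\Lambda/n\le1/100$. Concavity of the logarithm gives $\mathbb Ee^{-ts^2}\le(1+t/50)^{-50}$. Also $\|s^2-1\|_{16}\lesssim(\sum_jp_j^2)^{1/2}$. Therefore
$$\|s^{-1}\|_{16}\lesssim1,\qquad \|s-1\|_8+\|s^{-1}-1\|_8\lesssim\sqrt{\Lambda/n}.\tag{9}$$

For a unit vector $w$, both $\langle w,F(x)\rangle$ and $\langle w,y\rangle$ have sub-Gaussian norm $O(\sqrt\Lambda)$. Indeed, replacing $s$ by $\max(s,1/2)$ makes them odd $O(1)$-Lipschitz functions of $h$. The replacement changes them by $O(\sqrt n)$, on an event of probability $e^{-\Omega(n/\Lambda)}$.

Let $E=s^{-1}\operatorname{diag}F'(x)-\operatorname{diag}F'(h)$. The derivative of $t\mapsto tF'(th_i)$ is uniformly bounded, so $\|E\|\lesssim|s^{-1}-1|$. The odd function $\langle w,F(x)-F(h)\rangle$ has gradient $Ew-x\langle w,y\rangle/(ns)$. The Gaussian Poincaré inequality and (9) give
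$$\|\langle w,F(x)-F(h)\rangle\|_2\lesssim\Lambda/\sqrt n.\tag{10}$$

Taking $C=I$ shows that $\beta_n=1+O(n^{-1/2})$. If also $C_{ii}\le B$ for all $i$, then (10) and the bound $|F(x_i)-F(h_i)|\lesssim|h_i||s^{-1}-1|$ yield
$$\|\Phi(C)-\Psi(C)\|\lesssim\Lambda\sqrt{\Lambda/n},\qquad \|\Phi(C)-\Psi(C)\|_{\max}\lesssim\sqrt{\Lambda/n}.\tag{11}$$

### A.2 Approaching the identity

For a covariance $C$ with correlation matrix $R$, define
$$\omega=\log\frac{\max_iC_{ii}}{\min_iC_{ii}},\qquad \theta=\|R-I\|_{\max},\qquad \tau=\|R-I\|.$$
Call $C$ *regular* if $\omega\le\log B$, $\theta\le1-1/B$ and $\tau\le B\delta n$. Assumption 1 makes $C_0$ regular. A regular $C$, rescaled to trace $n$, satisfies $C_{ii}\in[1/B,B]$ and $\Lambda\le B(1+\tau)\lesssim\delta n$.

We first show that $\Psi$ contracts all three quantities for such $C$. The diagonal of $\Psi(C)$ is $V(C_{ii})$, where $V(q)=\mathbb EF(\sqrt q\,g)^2$. With $z=\sqrt q\,g$,
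$$\frac{d\log V}{d\log q}=\frac{\mathbb E[zF(z)F'(z)]}{\mathbb EF(z)^2}\in(0,1).$$
The upper bound is strict because $F$ is not linear. By compactness of $[1/B,B]$, the quantity $\omega$ contracts by a uniform factor. We also record that $\kappa':=V'(1)\in(0,1)$.

For the correlations we use a Hermite expansion, as in [6]. Let $b_k(q)$ be the orthonormal Hermite coefficients of $F(\sqrt q\,g)/\sqrt{V(q)}$, and let $D_k=\operatorname{diag}(b_k(C_{ii}))$. The correlation matrix of $\Psi(C)$ is
$$\sum_{k\text{ odd}}D_kR^{\circ k}D_k,$$
where $R^{\circ k}$ is the entrywise power. Here $\sum_kD_k^2=I$. Nonlinearity and compactness give $D_1^2\preceq\bar\kappa I$ with $\bar\kappa<1$.

For $k\ge3$, bounding the spectral norm by row sums gives
$$\|R^{\circ k}-I\|\le\theta\max_i\big((R^2)_{ii}-1\big)\le\theta(\|R\|-1)\le\theta\tau.$$
Testing on unit vectors shows that $\tau$ contracts by the factor $\bar\kappa+(1-\bar\kappa)(1-1/B)$. The same factor works for $\theta$, since $\sum_k|b_k(q)b_k(q')|\le1$.

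Now let $C'$ be the next Gram matrix. Hoeffding's inequality and (C1) show that
$$\|C'-\Phi(C)\|_{\max}\le\sqrt\delta,\qquad \|C'-\Phi(C)\|\le K\sqrt\delta\,\Lambda\tag{12}$$
except with probability $O(e^{-10cd})$, where $c$ is a small multiple of $\delta$. The union bound over $n^2$ entries is absorbed because $\delta d\ge n$.

On (12), put $\zeta=\|C'-\Psi(C)\|_{\max}$, which is $O(\sqrt\delta)$ by (11). The diagonal of $\Psi(C)$ is bounded above and below. So, for some $\rho<1$,
$$\begin{aligned}\omega'&\le\rho\omega+K\zeta,&\theta'&\le\rho\theta+K\zeta,\\ \tau'&\le\rho\tau+K\sqrt\delta(1+\tau),\qquad&|\operatorname{tr}C'/n-1|&\lesssim\omega+\zeta.\end{aligned}\tag{13}$$
The same inequalities hold with $\Phi(C)$ in place of $C'$. For small $\delta$, they preserve regularity.

Let $\mathcal E_\ell$ be the event that (12) holds at each of the first $\ell$ steps. Then $\mathbb P(\mathcal E_\ell^c)\lesssim\ell e^{-10cd}\le e^{-9cd}$. Since $n\ge1/\delta$, iterating (13) makes all four quantities $O(\sqrt\delta)$ after $\ell_0\lesssim\log n$ steps. This proves (a).

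### A.3 Linearizing the mean-field map

The derivative of a batch-normalized mean-field map at its fixed point was studied in [4]. We need a remainder bound that is uniform in $n$. Define
$$\mathcal L\Delta=\kappa(\Delta-\operatorname{diag}\Delta)+\kappa'\Big(\operatorname{diag}\Delta-\frac{\operatorname{tr}\Delta}nI\Big).$$
We claim that, for $\|\Delta\|\le1/5$,
$$\|\Phi(I+\Delta)-I-\mathcal L\Delta\|_F\lesssim\big(n^{-1/2}+\|\Delta\|_{\max}\big)\|\Delta\|_F.\tag{14}$$

Rescaling $I+\Delta$ to trace $n$ leaves $\Phi$ unchanged and multiplies $\mathcal L\Delta$ by $1+O(\|\Delta\|_{\max})$. So we may assume $\operatorname{tr}\Delta=0$ and $\|\Delta\|\le1/2$.

Taylor expansion of $V$ gives $\Psi_{ii}=1+\kappa'\Delta_{ii}+O(\Delta_{ii}^2)$. For $i\ne j$, the Hermite expansion gives $\Psi_{ij}=\kappa\Delta_{ij}+O(\|\Delta\|_{\max}|\Delta_{ij}|)$. Thus (14) holds with $\Psi$ in place of $\Phi$. As $\beta_n=1+O(n^{-1/2})$, it remains to prove
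$$\big\|(\beta_n\Phi-\Psi)(I+\Delta)-(\beta_n\Phi-\Psi)(I)\big\|_F\lesssim\|\Delta\|_F/\sqrt n.\tag{15}$$

Fix a symmetric $M$ with $\|M\|_F=1$, and put
$$Q=F(x)^\top MF(x)-F(h)^\top MF(h).$$
For $C_t=I+t\Delta$ and $h\sim\mathcal N(0,C_t)$, differentiating the density gives
$$\frac d{dt}\mathbb EQ=\tfrac12\operatorname{Cov}(Q,q_t),\qquad q_t=h^\top C_t^{-1}\Delta C_t^{-1}h.$$
We have $\operatorname{Var}q_t\lesssim\|\Delta\|_F^2$ and $\operatorname{Cov}(|h|^2,q_t)=2\operatorname{tr}\Delta=0$. Set $Y=y^\top MF(x)$. In the covariance, we may therefore replace $Q$ by $\tilde Q=Q+|h|^2\,\mathbb EY/n$. Its gradient is given by
$$\tfrac12\nabla\tilde Q=EMF(x)+\operatorname{diag}(F'(h))\,M\big(F(x)-F(h)\big)-\frac{Y-\mathbb EY}{ns}\,x+\frac{(s-s^{-1})\mathbb EY}n\,x.$$

Apply the sub-Gaussian bounds of A.1 to the rows of $M$. They show that $|MF(x)|$ and $|My|$ are $O(1)$ in $L^8$. Hence $|\mathbb EY|\lesssim\sqrt n$. Since $|\nabla Y|\lesssim(|MF(x)|+|My|)/s$, the $L^4$ Gaussian Poincaré inequality gives $\|Y-\mathbb EY\|_4\lesssim1$.

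By (9), (10) and $|x|=\sqrt n$, each of the four gradient terms has $L^2$ norm $O(n^{-1/2})$. Thus $\operatorname{Var}\tilde Q\lesssim1/n$. Cauchy–Schwarz and integration over $t\in[0,1]$ prove (15), and hence (14).

### A.4 Fluctuations

Write $\Delta_{\ell+1}=\Phi(C_\ell)-I+\Xi_\ell$. Given the past, $\Xi_\ell$ is an average of $d$ independent centered matrices with bounded entries. Conditionally, therefore,
$$\big\|\|\Xi_\ell\|_F\big\|_4\lesssim\frac n{\sqrt d},\qquad \mathbb E\|\operatorname{diag}\Xi_\ell\|_F\lesssim\sqrt{\frac nd},\qquad \mathbb E\|\Xi_\ell\|_{\max}\lesssim\sqrt{\frac{\log n}d}.$$

The map $\mathcal L$ contracts the Frobenius norm by $\max(\kappa,\kappa')<1$. For small $\delta$, part (a) and (14) give
$$\|\Delta_{\ell+1}\|_F\le\rho\|\Delta_\ell\|_F+\|\Xi_\ell\|_F\qquad\text{on }\mathcal E_\ell,\ \ell\ge\ell_0,$$
after increasing $\rho<1$ if necessary. Minkowski's inequality and $\|\Delta_{\ell_0}\|_F\le\sqrt n$ prove (b).

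On $\mathcal E_\ell$ with $\ell\ge\ell_0$, (11) gives $\zeta\lesssim n^{-1/2}+\|\Xi_\ell\|_{\max}$. Taking expectations in (13) shows that $\mathbb E\,\mathbf 1_{\mathcal E_\ell}\|\Delta_\ell\|_{\max}=o(1)$ after $O(\log d)$ further layers. This variable is bounded, so its $L^2$ norm is also $o(1)$. By Cauchy–Schwarz and (b), the right side of (14) then has expectation $o(n/\sqrt d)$ on $\mathcal E_\ell$.

Finally, put $e_\ell=\mathbb E\,\mathbf 1_{\mathcal E_\ell}\|\operatorname{diag}\Delta_\ell\|_F$. Taking diagonals in (14) gives
$$e_{\ell+1}\le\kappa'e_\ell+o(n/\sqrt d)+K\sqrt{n/d}.$$
After another $O(\log d)$ layers, $e_\ell=o(n/\sqrt d)$. Since $\|\mathcal L\Delta-\kappa\Delta\|_F\le2\|\operatorname{diag}\Delta\|_F$, part (c) follows. ∎

## B Proof of Lemma 7

Keep the notation $s,x,y$ of A.1, and define $\Theta(h)=sF(h/s)$, with $\Theta(0)=0$. Away from zero its derivative is
$$\nabla\Theta=\operatorname{diag}F'(x)+(F(x)-y)x^\top/n.$$
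This has bounded norm, so $\Theta$ is $L$-Lipschitz for some $1\le L\lesssim1$. Since $x_i(F(x_i)-y_i)\ge0$ and $|x|^2=n$, the matrix determinant lemma gives
$$\det\nabla\Theta\ge\prod_iF'(x_i)\ge e^{-Kn}.$$

The map $\Theta$ is also injective. If $\Theta(h)=a\ne0$, then $\sum_iF^{-1}(a_i/s)^2=n$. The left side is strictly decreasing in $s$ wherever it is defined. So $a$ determines $s$, and then $h$.

Condition on $C_j$, and put $\lambda=\lambda_{\min}(C_j)$ and $\lambda'=\lambda_{\min}(C_{j+1})$. Write $H_j=U+\sqrt\lambda\,Z$, where $U$ has independent $\mathcal N(0,C_j-\lambda I)$ rows. With $\Theta$ acting on rows, set
$$\Xi=\big(\Theta(H_j)-\Theta(U)\big)/\sqrt\lambda.$$
Given $U$, the map $Z\mapsto\Xi$ is injective, has Jacobian determinant at least $e^{-Knd}$, and satisfies $\|\Xi\|_F\le L\|Z\|_F$. The density of $\Xi$ is therefore at most $e^{O(nd)}$ times the density of $LZ$.

For any fixed matrix $M$,
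$$\mathbb E\,\sigma_{\min}(M+LZ)^{-2}\le\frac n{L^2(d-n-1)}.$$
Indeed, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each column to the span of the others. Each squared distance stochastically dominates $L^2\chi^2_{d-n+1}$. Taking $M=\Theta(U)/\sqrt\lambda$, we obtain
$$\mathbb E\big[\lambda\,\sigma_{\min}(\Theta(H_j))^{-2}\mid C_j\big]\le e^{O(nd)}.$$

Let $s_k$ be the normalizer of row $k$ of $H_j$. Then
$$\lambda'\ge\frac{\sigma_{\min}(\Theta(H_j))^2}{d\,\beta_n\max_ks_k^2},\qquad \mathbb E\big[\max_ks_k^2\mid C_j\big]\le\frac{d\operatorname{tr}C_j}n\lesssim d.$$
By Cauchy–Schwarz, $\mathbb E[(\lambda/\lambda')^{1/2}\mid C_j]\le e^{O(nd)}$. In particular $\lambda'>0$ almost surely, and the positive part of $\log(\lambda/\lambda')$ has $L^2$ norm $O(nd)$.

Summing over the layers bounds the negative part of $\log\lambda_{\min}(C_\ell)$. Its positive part is $O(1)$, because $\operatorname{tr}C_\ell\lesssim n$. ∎
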